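\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Worst-Case Optimality of Polynomial Filters\\ among All Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best rate of a second-order polynomial filter for average consensus is known in closed form. We show that no two-round protocol, even a nonlinear one tailored to the graph, can guarantee a better rate from the same eigenvalues. More generally, fix a number of rounds and a compact set of positive Laplacian eigenvalues. In the worst case over undirected networks of any size with spectrum in that set, the best protocol has exactly the error of the best polynomial filter. The identity extends to networks that switch at known times and, with signed weights, to balanced directed networks. It also holds on each distance-regular graph with unit weights. On other graphs filters can lose: for every $k\ge2$, exact consensus in $k$ time-varying steps does not imply exact consensus by a filter of order $k$ with symmetric weights.
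\end{abstract}

\section{Limits of consensus acceleration} \label{sec:intro}

Average consensus has been accelerated by tuning the edge weights \cite{xiao}, by storing past states \cite{muthu}, by polynomial filtering \cite{koki,montijano,apers}, and by changing the weight matrix at every step \cite{hendrickx}. Such a scheme is usually optimized within its own family. Here we compare polynomial filters with every algorithm that respects the communication graph.

A \emph{network} on $N\ge2$ nodes is a real symmetric matrix $L$ with $L\one=0$. Its graph $\Gr$ has an edge $(u,v)$, of weight $w_{uv}=-L_{uv}$, whenever $u\ne v$ and this number is nonzero. Weights may have either sign. By the \emph{spectrum} of the network we mean the set of eigenvalues of $L$ on $\one^\perp$. The nodes hold a vector $x\in\real^N$ and seek its average $\bar x$. All vector norms are Euclidean.

Let $\Pol_M$ be the set of real polynomials of degree at most $M$ with $p(0)=1$. A \emph{polynomial filter} of order $M\ge1$ computes $p(L)x$, with $p\in\Pol_M$, in $M$ rounds of communication. Throughout, $K$ is a nonempty compact subset of $(0,\infty)$. If the spectrum lies in $K$, a filter can multiply the error $\|x-\bar x\one\|$ by at most
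\[
\mu_M(K)=\min_{p\in\Pol_M}\ \max_{\lambda\in K}|p(\lambda)|\,.
\]
Suppose that $P=I-L$ is centered, with extreme eigenvalues $\pm\mu$ on $\one^\perp$, where $\mu<1$, and with smallest eigenvalue modulus $\sigma$. The main theorem of Apers and Sarlette \cite[Theorem 1]{apers} states that the optimal rate among second-order filters is then
\begin{equation}\label{eq:AS}
\mu_2=\frac{\mu^2-\sigma^2}{2-\mu^2-\sigma^2}\,.
\end{equation}
The polynomial problem is also understood at higher orders. It was solved for finite $K$ by Greenbaum \cite{greenbaum}, and two intervals of equal length are treated in \cite{goujaud}. These results leave open whether an algorithm that is not a polynomial in $L$ could guarantee more.\\

An \emph{$M$-round protocol} on $\Gr$ is any measurable map $F:\real^N\to\real^N$ whose component $F_u(x)$ depends only on the values $x_v$ at distance at most $M$ from $u$. This covers reweighted edges, time-varying matrices, memory, nonlinear updates and messages of unlimited length. The protocol may be designed for $\Gr$, and it need not preserve the average. The best possible contraction in $M$ rounds is
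\[
\rho_M(\Gr)=\inf_F\ \sup_{x\notin\real\one}\frac{\|F(x)-\bar x\one\|}{\|x-\bar x\one\|}\,.
\]
A standard indistinguishability argument bounds it from below.

\begin{proposition}\label{prop:far}
Let $X$ and $Y$ be disjoint sets of $\xi N>0$ and $\eta N>0$ nodes. If no node of $X$ can be reached from $Y$ in $M$ rounds, then
\[
\rho_M(\Gr)^2\ \ge\ \frac{\xi\,\eta}{1-\eta}\,.
\]
\end{proposition}
\begin{proof}
The inputs $x=\pm\one_Y$ have averages $\pm\eta$ and satisfy $\|x-\bar x\one\|^2=N\eta(1-\eta)$. A node of $X$ returns the same value $c$ on both, and $(c-\eta)^2+(c+\eta)^2\ge2\eta^2$. So one of the two inputs leaves a squared error of at least $N\xi\eta^2$.
\end{proof}

Arguments of this kind are common in decentralized optimization. With $\kappa=\max K/\min K$, they show that the number of rounds must scale as $\sqrt\kappa$ on fixed networks \cite{scaman}, and as $\kappa$ on networks that change at every round \cite{kovalev}; see \cite{yarmoshik,dvinskikh} for recent developments. Those two bounds involve only $\kappa$ and hold up to constant factors. They cannot detect the gain from clustering in \eqref{eq:AS}.

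Our main result is the exact identity
\begin{equation}\label{eq:main}
\sup\,\{\rho_M(\Gr)\ :\ \text{networks with spectrum in }K\}\ =\ \mu_M(K)
\end{equation}
for every $K$ and every $M$. For $M=2$ it extends the optimality of \eqref{eq:AS} from quadratic polynomials to all protocols, in the worst case over networks with the given eigenvalues.

The closest earlier work bounds the sizes of distant node sets by polynomials in the spectrum \cite{chung,vandamhaemers,fiol,vandam}. Equality is known there for certain highly regular graphs, whereas \eqref{eq:main} requires near-extremal networks for an arbitrary spectrum. We obtain them from the least-squares description of $\mu_M$ \cite{greenbaum} and the reconstruction of a tridiagonal matrix from spectral data \cite{deboor}. Polynomial approximation has served in a similar way for oracle lower bounds \cite{nemirovsky}; in particular, Montanaro and Shao \cite{montanaro} build hard tridiagonal matrices from its dual. In our setting the matrix is known to the algorithm. It must also be a Laplacian, with a uniform consensus vector and no eigenvalue outside $K$.

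Section \ref{sec:main} proves \eqref{eq:main} and examines the size and sparsity of the hard networks. Section \ref{sec:given} considers a single given graph and answers a question of \cite{apers} on finite-time consensus. Switching and directed networks are the subject of Section \ref{sec:robust}.

\section{Optimality of the polynomial filter} \label{sec:main}

We first construct networks in which information spreads at a speed set by a least-squares problem. Let $\Lambda=\{\lambda_1<\dots<\lambda_n\}\subset(0,\infty)$ and $\nu\in(0,\infty)^n$. Define
\[
R_j=\min_{p\in\Pol_j}\ \sum_{i=1}^n\nu_i\,p(\lambda_i)^2,\qquad j=0,\dots,n,
\]
so that $R_0=\sum_i\nu_i$ and $R_n=0$. Call $\nu$ \emph{admissible} if all the $R_j$ are rational. Admissible vectors are dense in $(0,\infty)^n$ for every $\Lambda$, by Proposition \ref{prop:dense} in the appendix.

\begin{proposition}\label{prop:layers}
Let $\nu$ be admissible, and let $N$ be a positive integer such that all $N/(1+R_j)$ are integers. There is a network on $N$ nodes, with positive edge weights and spectrum $\Lambda$, which has a node set $S_0$ with the following property. For $j=0,\dots,n$, the set $S_j$ of nodes at distance at most $j$ from $S_0$ has exactly $N/(1+R_j)$ elements.
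\end{proposition}
\begin{proof}
Put $B=\diag(0,\lambda_1,\dots,\lambda_n)$, $\phi=(1,0,\dots,0)^T$ and $y=(1,\sqrt{\nu_1},\dots,\sqrt{\nu_n})^T$. The vectors $(-B)^jy$, $0\le j\le n$, are independent by the Vandermonde determinant. Let $q_0,\dots,q_n$ be their Gram--Schmidt orthonormalization. In this basis $B$ becomes a symmetric tridiagonal matrix $J$ with $J_{j,j+1}<0$.

The vector $h$ with entries $h_j=q_j^T\phi$ satisfies $Jh=0$ and $h_0>0$. Since $\lambda_nI-J$ is nonnegative and irreducible, with largest eigenvalue $\lambda_n$, the Perron--Frobenius theorem gives $h_j>0$ for all $j$. Projecting $\phi$ on $\{p(B)y:\deg p\le j\}$ yields
\begin{equation}\label{eq:mass}
h_0^2+\dots+h_j^2=\max_{\substack{p\ne0\\ \deg p\le j}}\frac{p(0)^2}{p(0)^2+\sum_i\nu_ip(\lambda_i)^2}=\frac1{1+R_j}\,.
\end{equation}
Admissibility has not been used so far. It now lets us split the nodes into layers $V_0,\dots,V_n$ of sizes $N_j=Nh_j^2$. Let $U$ be the matrix with orthonormal columns $\one_{V_j}/\sqrt{N_j}$, and set
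\begin{equation}\label{eq:L}
L=UJU^T+\lambda_n(I-UU^T)\,.
\end{equation}
As $Uh=\one/\sqrt N$, we have $L\one=0$, and the spectrum is $\Lambda$. The off-diagonal entries of $L$ equal $(J_{jj}-\lambda_n)/N_j\le0$ inside $V_j$. They equal $J_{j,j+1}/\sqrt{N_jN_{j+1}}<0$ between $V_j$ and $V_{j+1}$, and they vanish elsewhere. Hence $S_0=V_0$ gives $S_j=V_0\cup\dots\cup V_j$.
\end{proof}

It remains to choose $\nu$. Its direction will make the least-squares problem as hard as the min-max problem. Its total mass will be small, so that $S_0$ holds almost all the nodes; this is what makes Proposition \ref{prop:far} sharp.

\begin{theorem}\label{th:main}
For every nonempty compact $K\subset(0,\infty)$ and every $M\ge1$, the supremum of $\rho_M(\Gr)$ over networks of all sizes with spectrum in $K$ equals $\mu_M(K)$. The supremum is the same over networks with positive edge weights. If $K$ is finite, their spectrum can moreover be required to equal $K$.
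\end{theorem}
\begin{proof}
Write $\gamma=\mu_M(K)\le1$ and let $p^*$ attain this value. The protocol $F(x)=p^*(L)x$ shows that $\rho_M\le\gamma$. Networks with any given finite positive spectrum exist by Proposition \ref{prop:layers}, so we may assume $\gamma>0$.

Let $K^*=\{\lambda\in K:|p^*(\lambda)|=\gamma\}$. The origin of $\real^M$ is in the convex hull of the vectors $p^*(\lambda)(\lambda,\dots,\lambda^M)$, $\lambda\in K^*$. Otherwise separation would give a polynomial $q$ of degree at most $M$, with $q(0)=0$ and $p^*q>0$ on $K^*$, and $p^*-\varepsilon q$ would beat $p^*$ for small $\varepsilon>0$. By Carath\'eodory's theorem there is thus a probability vector $\nu^*$, on at most $M+1$ points of $K^*$, for which $p^*$ is orthogonal to $\lambda,\dots,\lambda^M$. Consequently
\begin{equation}\label{eq:dual}
\min_{p\in\Pol_M}\sum_i\nu_i^*\,p(\lambda_i)^2=\gamma^2 .
\end{equation}
There are exactly $M+1$ points, since otherwise some $p\in\Pol_M$ would vanish on all of them.

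Let $\Lambda$ be a finite subset of $K$ containing these points, with $\Lambda=K$ if $K$ is finite. Given $b,t>0$, density provides an admissible $\nu$ of total mass at most $b$ with $\nu\ge b\nu^*/(1+t)$ entrywise. By \eqref{eq:dual},
\begin{equation}\label{eq:choice}
\frac{b\,\gamma^2}{1+t}\ \le\ R_M\ \le\ R_0\ \le\ b\,.
\end{equation}
Take $b=t$. Apply Proposition \ref{prop:far} to the network of Proposition \ref{prop:layers}, with $Y=S_0$ and with $X$ the complement of $S_M$. This gives
\begin{equation}\label{eq:bound}
\rho_M(\Gr)^2\ \ge\ \frac{R_M}{R_0(1+R_M)}\ \ge\ \frac{\gamma^2}{(1+t)^2}\,,
\end{equation}
and $t$ is arbitrarily small.
\end{proof}

\subsection{Two clusters}

Apply Theorem \ref{th:main} with $M=2$ to the spectrum of a centered $P$. For each $\varepsilon>0$ we get a weight matrix with the same distinct eigenvalues as $P$, on whose graph no two-round protocol improves on \eqref{eq:AS} by more than $\varepsilon$. This applies in particular to preconditioning the edge weights, and to any single consensus step on the square of the graph.

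For longer horizons, let $0\le\sigma<\mu<1$ and $K_{\sigma,\mu}=\{1-z:\sigma\le|z|\le\mu\}$. Denote by $T_k$ the Chebyshev polynomial of degree $k$.

\begin{proposition}\label{prop:two}
The supremum of $\rho_{2k}(\Gr)$ over networks with spectrum in $K_{\sigma,\mu}$ is $1/T_k(1/\mu_2)$, with $\mu_2$ given by \eqref{eq:AS}.
\end{proposition}
\begin{proof}
By Theorem \ref{th:main} we only need the classical evaluation of $\mu_{2k}(K_{\sigma,\mu})$, cf.~\cite{goujaud}. Put $q(z)=(2z^2-\mu^2-\sigma^2)/(\mu^2-\sigma^2)$, so that $q(1)=1/\mu_2$. On $\sigma\le|z|\le\mu$, the filter $T_k(q(z))/T_k(q(1))$ has maximum modulus $1/T_k(1/\mu_2)$, reached with alternating signs at $2k+1$ points. Its difference with a strictly better filter would have $2k$ zeros in $(-\mu,\mu)$ and one at $z=1$, which is impossible.
\end{proof}

\subsection{Size, uniform weights and sparsity}

The networks \eqref{eq:L} are dense and weighted, and the proof above does not bound their size. Each of these features can be removed if the eigenvalues may move slightly. Write $K^\delta=\{\theta\lambda:\lambda\in K,\ |\theta-1|\le\delta\}$.

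\begin{proposition}\label{prop:size}
Let $\gamma=\mu_M(K)>0$, $\kappa=\max K/\min K$ and $0<\delta<1/2$. Each of the following classes contains a network with positive edge weights, spectrum in $K^\delta$, and $\rho_M\ge(1-2\delta)\gamma$:\newline
$\bullet$ networks on $N$ nodes, for any given $N\ge8\kappa/(\delta^2\gamma)$;\newline
$\bullet$ networks whose edges all have the same weight;\newline
$\bullet$ networks of average degree at most $C/\delta^2$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
For the first class, let $\Lambda$ be the support of $\nu^*$ and $\nu=(\delta/\gamma)\nu^*$. Then $n=M+1$, $R_0=\delta/\gamma$ and $R_M=\delta\gamma$. Define $J$ and $h$ as before. For $j\le M$,
\[
\frac{R_j}{(1+R_j)^2}\ge\frac14\min(R_j,1/R_j)\ge\frac{\delta\gamma}4\,.
\]
Multiplying a minimizer by $1-\lambda/\max K$ shows that $R_j-R_{j+1}\ge R_j/\kappa$. By \eqref{eq:mass}, all $h_j^2$ are therefore at least $\delta\gamma/(4\kappa)$, so $Nh_j^2\ge2/\delta$.

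Round these numbers up or down to integers $N_j=\theta_jNh_j^2$ with sum $N$. Then $|\theta_j-1|\le\delta/2$. With $\Theta=\diag(\theta_j)$, the matrix $J'=\Theta^{-1/2}J\Theta^{-1/2}$ annihilates $(\sqrt{N_j})_j$. By the Courant--Fischer theorem its other eigenvalues lie in $K^\delta$. Use $J'$ and its largest eigenvalue in \eqref{eq:L}. Proposition \ref{prop:far}, for the two end layers, gives
\[
\rho_M^2\ge\frac{\gamma^2}{1+\delta\gamma}\cdot\frac{(1-\delta/2)^2}{1+\delta/2}\ge(1-\delta)^3\gamma^2\ge(1-2\delta)^2\gamma^2.
\]

For the other two classes, start from a network $L$ satisfying \eqref{eq:bound} with $t=\delta$. Deleting edges cannot decrease $\rho_M$. It suffices to find $L'$ of the required kind on a subgraph, with $(1-\delta)L\preceq L'\preceq(1+\delta)L$. The theorem of Batson, Spielman and Srivastava \cite{bss} provides such an $L'$, with $O(N/\delta^2)$ edges of positive weight, for every positively weighted network. This settles the third class.

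For the second, keep $\nu$ fixed and let $N$ grow. The largest weight $w$ in \eqref{eq:L} is $O(1/N)$. Retain each edge independently with probability $w_{uv}/w$ and give it weight $w$. On $\one^\perp$, the matrix $L^{-1/2}L'L^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $r=2w/\min K$. By the matrix Chernoff bound \cite[Theorem 1.1]{tropp}, it has an eigenvalue outside $[1-\delta,1+\delta]$ with probability at most $2Ne^{-\delta^2/(3r)}$. This tends to zero.
\end{proof}

A size of order $1/\gamma$ is necessary for a network with spectrum in $K$. Every entry of $p^*(L)$ is within $\gamma$ of $1/N$, so $N<1/\gamma$ forces the diameter to be at most $M$, as in \cite{chung}. Flooding then gives $\rho_M=0$.

If $K$ is a finite union of intervals of positive length, then \eqref{eq:main} holds \emph{exactly} for uniform weights. To see this, apply Proposition \ref{prop:size} to a set $K'$ of slightly shrunken intervals, with $\delta$ so small that $(K')^\delta\subset K$. The optimal polynomials for $K'$ are bounded by $1$ on a fixed interval, so compactness gives $\mu_M(K')\to\mu_M(K)$ as $K'$ approaches $K$.

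\section{Filters on a given graph} \label{sec:given}

Theorem \ref{th:main} concerns the worst network with a given spectrum. On an individual graph, filters may be optimal or strictly weaker than other protocols.

\subsection{Distance-regular graphs}

On distance-regular graphs a filter reaches exact consensus in a number of steps equal to the diameter \cite{hendrickx}. We show that filters are also optimal at every shorter horizon. The use of a Gaussian input to pass from nonlinear to linear rules comes from team decision theory, see e.g.~\cite{gattami}.

\begin{proposition}\label{prop:drg}
Let $\Gr$ be a connected distance-regular graph, and let $K$ be its spectrum for unit weights. Then $\rho_M(\Gr)=\mu_M(K)$ for all $M\ge1$.
\end{proposition}
\begin{proof}
We may assume $\gamma=\mu_M(K)>0$. Let $A_j$ be the $0/1$ matrix of pairs at distance $j$. It is a polynomial of degree $j$ in $L$, and these matrices span the algebra $\mathcal A$ of polynomials in $L$ \cite{bcn}. With $E_i$ the eigenprojection for $\lambda_i$, with $\Pi=\one\one^T/N$ and with $\nu^*$ as in \eqref{eq:dual}, let $x$ be a centered Gaussian vector of covariance
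\[
\Sigma=\tau\Pi+\sum_i\nu_i^*E_i/\tr E_i\ \in\mathcal A,\qquad\tau>0 .
\]
Then $\mathbb E\|x-\bar x\one\|^2=1$, so a protocol with contraction $\rho$ has mean squared error at most $\rho^2$. That error does not increase if each node returns the conditional expectation of $\bar x$ given the values it sees. This rule is linear, say $Zx$, and $Z$ is orthogonal to $A_j$ for $j>M$ in the Frobenius inner product. The projection of $Z$ on $\mathcal A$ is thus $q(L)$ with $\deg q\le M$. Since $(q(L)-\Pi)\Sigma\in\mathcal A$, Pythagoras' theorem and \eqref{eq:dual} give
\begin{align*}
\rho^2\ge\|(Z-\Pi)\Sigma^{1/2}\|_F^2&\ge\|(q(L)-\Pi)\Sigma^{1/2}\|_F^2\\
&\ge\tau(q(0)-1)^2+\gamma^2q(0)^2\ge\frac{\tau\gamma^2}{\tau+\gamma^2}\,.
\end{align*}
Now let $\tau\to\infty$.
\end{proof}

\subsection{Finite-time consensus}

Say that $\Gr$ has \emph{$k$-step consensus} if $\one\one^T/N$ is a product of $k$ real matrices whose off-diagonal entries vanish outside the edges of $\Gr$ \cite{hendrickx}. Say that it has an \emph{exact filter} of order $M$ if $p(L)=\one\one^T/N$ for some $p\in\Pol_M$ and some network $L$ on $\Gr$, with zero and negative weights allowed. Apers and Sarlette ask in their conclusions whether $k$-step consensus implies an exact filter of order $k$. It does not.

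\begin{theorem}\label{th:gap}
For every $k\ge2$ there is a graph with $k$-step consensus and no exact filter of order $k$. Moreover, for every $n\ge2$ there is a tree on $(n+1)(n+2)/2$ nodes with $4$-step consensus, on which every exact filter has order at least $\log_9n-1$.
\end{theorem}
\begin{proof}
For $k=2$, take the path $1,2,3,4$ and three more nodes $5,6,7$, each joined to $1$ and $4$. With $s=x_5+x_6+x_7$, a first step computes
\begin{gather*}
z_1=s+2x_1+2x_2,\qquad z_2=2x_1+x_2-x_3,\qquad z_5=z_6=z_7=x_1+x_4,\\
z_4=s+2x_4+2x_3,\qquad z_3=2x_4+x_3-x_2 .
\end{gather*}
The sum of all inputs equals $z_1-z_2+z_5$, which is available at node $1$. It also equals $z_1+(z_3-z_2)/2$, available at node $2$, and $(z_1+z_4)/2$, available at nodes $5,6,7$. Nodes $3$ and $4$ are symmetric to $2$ and $1$.

An exact filter of order $2$ would make $\sum_aw_{ua}w_{av}$ the same nonzero number $c$ for all distinct nonadjacent $u,v$. For $u\in\{5,6,7\}$, the pairs $(u,2)$ and $(1,3)$ give $w_{u1}=w_{23}$. Likewise $w_{u4}=w_{23}$. The pairs $(1,4)$ and $(5,6)$ then give $3w_{23}^2=c=2w_{23}^2$, a contradiction.

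For $k=3$, attach $i+1$ leaves to node $i$ of the complete graph on $\{1,2,3,4\}$. Gathering, exchanging and distributing the sums takes three steps. Suppose $p(L)=\one\one^T/N$ with $p\in\Pol_3$. The entries between leaves of different nodes show that $p$ has degree $3$, and that all leaf-to-leaf paths of length $3$ have the same nonzero product of weights. So the leaves of node $i$ share a weight $\alpha_i\ne0$. The difference of two of their indicator vectors is an eigenvector for $\alpha_i$, whence $p(\alpha_i)=0$. Therefore $\alpha_i=\alpha_j=\alpha$ for some $i\ne j$. The path products give $w_{il}=w_{jl}$ for the two other nodes $l$ of the clique, so $L_{ii}-L_{jj}=(i-j)\alpha\ne0$. But between two leaves of node $i$ the entries of $L^2$ and $L^3$ are $\alpha^2$ and $\alpha^2(2\alpha+L_{ii})$, and similarly for $j$. This forces $L_{ii}=L_{jj}$.

Finally, take a root with children $1,\dots,n$, and attach $\ell$ leaves to child $\ell$. Two gathering and two distributing steps give consensus. If $p(L)=\one\one^T/N$ with $p\in\Pol_M$, then no edge weight is zero, and the set $S$ of all eigenvalues of $L$ has at most $M+1$ elements. Deleting the row and column of the root leaves $n$ diagonal blocks. By Cauchy interlacing their eigenvalues lie in $[\min S,\max S]$, with at most one, counting multiplicity, in each gap of $S$. Hence at least $n-M$ blocks have all their eigenvalues in $S$. Proposition \ref{prop:stars} in the appendix gives $n\le M+(3e)^{M+1}\le9^{M+1}$. Choosing $n>9^{k+1}$ settles every $k\ge4$.
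\end{proof}

\section{Robustness of the optimality} \label{sec:robust}

\subsection{Switching networks}

Let time be divided into $m$ epochs of known lengths $M_1,\dots,M_m\ge1$. During epoch $i$ the nodes communicate over a network $L_i$ with spectrum in a nonempty compact set $K_i\subset(0,\infty)$. A protocol may be designed for the whole sequence. Its output at $u$ may depend on $x_v$ whenever $u$ is reached from $v$ by at most $M_1$ edges of the first network, then at most $M_2$ edges of the second, and so on.

\begin{theorem}\label{th:switch}
The supremum of the best contraction, over all such sequences on any number of nodes, equals $\prod_{i=1}^m\mu_{M_i}(K_i)$. It is the same over sequences with positive edge weights.
\end{theorem}
\begin{proof}
Running the optimal filter in each epoch gives the upper bound. For the lower bound, assume that all $\gamma_i=\mu_{M_i}(K_i)$ are positive, and put $b_0=t>0$. For $i=1,\dots,m$ in turn, apply \eqref{eq:choice} to $K_i$ and $M_i$ with $b=b_{i-1}$, and let $b_i$ be the resulting $R_{M_i}$. Build all $m$ networks of Proposition \ref{prop:layers} with a common $N$. Their distinguished sets satisfy
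\[
|S^{(i)}_{M_i}|=N/(1+b_i)\le|S^{(i+1)}_0|\qquad(i<m),
\]
so we can label the nodes such that $S^{(i)}_{M_i}\subset S^{(i+1)}_0$. Information from $Y=S_0^{(1)}$ then never leaves $S^{(m)}_{M_m}$. By the proof of Proposition \ref{prop:far}, the squared contraction is at least
\[
\frac{b_m}{t(1+b_m)}\ \ge\ \frac{\gamma_1^2\cdots\gamma_m^2}{(1+t)^{m+1}}\,.
\]
Let $t\to0$.
\end{proof}

Consider $2k$ rounds with spectra in $K_{\sigma,\mu}$. The best guarantee is $1/T_k(1/\mu_2)$ if the network is fixed. It is $\mu_2^k$ if the network may change after every second round, and $\mu^{2k}$ if it may change after every round. In the middle case, \emph{repeating the second-order filter of \cite{apers} is worst-case optimal among all protocols, for every $k$}. In the last case the same holds for standard consensus.

\subsection{Directed networks}

A \emph{balanced directed network} is a real matrix $L$ with $L\one=0$ and $\one^TL=0$. Node $u$ can hear node $v$ when $L_{uv}\ne0$, and $\rho_M$ is defined with the resulting directed distance. Eigenvalues no longer determine the norm of a filter, so we prescribe more. Given a real $d\times d$ matrix $A$, say that $L$ has \emph{type} $A$ if its restriction to $\one^\perp$ is orthogonally similar to a direct sum of copies of $A$. The best filter then has contraction
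\[
\gamma=\min_{p\in\Pol_M}\|p(A)\|\,,
\]
the ideal GMRES value of \cite{trefethen}.

\begin{theorem}\label{th:directed}
For every real square matrix $A$ and every $M\ge1$, the supremum of $\rho_M$ over balanced directed networks of type $A$, with weights of either sign, equals $\gamma$.
\end{theorem}
\begin{proof}
Only the lower bound for $\gamma>0$ needs proof. We have $\gamma|p(0)|\le\|p(A)\|$ whenever $\deg p\le M$. By the Hahn--Banach theorem, some $W$ of nuclear norm at most $1$ satisfies $\tr(W^Tp(A))=\gamma p(0)$ for these $p$. Take a singular value decomposition $W=\sum_{i=1}^d\omega_if_ig_i^T$. Stack the vectors $\sqrt{\omega_i}\,g_i$ into a vector $g$, and let $\hat A$ be the direct sum of $d$ copies of $A$. By the Cauchy--Schwarz inequality, the numbers $R_j=\min_{p\in\Pol_j}\|p(\hat A)g\|^2$ satisfy $1\ge R_0\ge\dots\ge R_M\ge\gamma^2$.

Let $B=0\oplus\hat A\oplus\dots\oplus\hat A$, with $M+1$ copies of $\hat A$ numbered from $0$ to $M$. Let $\phi$ be the first coordinate vector, and let $g^{(l)}$ be $g$ placed in copy $l$. For parameters $a_0,\dots,a_M>0$, put
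\[
y_l=\sqrt{a_l}\,\phi+g^{(l)},\qquad H_j=\operatorname{span}\{B^iy_l:i+l\le j\}\quad(0\le j\le M).
\]
These spaces are nested, and $BH_j\subset H_{j+1}$ for $j<M$. A vector of $H_j$ has the form $\sum_{l\le j}p_l(B)y_l$ with $\deg p_l\le j-l$. Its $\phi$-component is $\sum_l\sqrt{a_l}\,p_l(0)$. For given values $p_l(0)$, the least squared norm of its remaining part is $\sum_lR_{j-l}\,p_l(0)^2$. In particular $\phi\notin H_j$, so $c_j=\dim H_j$ does not depend on the $a_l$. By Cauchy--Schwarz, the projection of $\phi$ on $H_j$ has squared norm
\[
s_j=\frac{o_j}{1+o_j},\qquad o_j=\sum_{l\le j}\frac{a_l}{R_{j-l}}\,.
\]
Thus $0<s_0<\dots<s_M<1$. The map from $(a_l)$ to $(s_j)$ is open, because $(o_j)$ is an invertible triangular linear function of $(a_l)$.

Fix $\varepsilon>0$. For large $a_0$ and small $a_1,\dots,a_M$ we have $o_0/(1+o_M)>\gamma^2-\varepsilon$. For large $N\equiv1\pmod d$, a small change of the parameters keeps this inequality and makes each $Ns_j$ an integer congruent to $c_j$ modulo $d$. Append copies of $A$ to $B$ until its size is $N$, and add the spaces of the first $(Ns_j-c_j)/d$ new copies to $H_j$. For large $N$ these numbers are positive, increase with $j$, and do not exceed the number of new copies. The inclusions and the values $s_j$ are preserved, and now $\dim H_j=Ns_j$.

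In each of the spaces $H_0$, $H_j\cap H_{j-1}^\perp$ and $H_M^\perp$, the squared norm of the projection of $\phi$ is the dimension divided by $N$. Each therefore has an orthonormal basis in which all coordinates of this projection are $1/\sqrt N$. In the union of these bases, $B$ is a balanced directed network of type $A$. Information from the nodes spanning $H_0$ stays among those spanning $H_M$ for $M$ rounds. Proposition \ref{prop:far}, whose proof does not use symmetry, gives $\rho_M^2\ge o_0/(1+o_M)>\gamma^2-\varepsilon$.
\end{proof}

\section{Discussion}

\subsection{Limitations and open questions}
\begin{itemize}
\item The hard network depends on the horizon $M$. This is unavoidable, since flooding averages exactly once $M$ reaches the diameter.
\item The exact worst case for a prescribed number of nodes, or for a prescribed maximum degree, is not determined here.
\item Theorem \ref{th:directed} uses signed weights. We do not know for which types $A$ it holds with positive weights.
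\item We do not know whether the logarithmic bound in Theorem \ref{th:gap} has the right order.
\end{itemize}

\subsection{Conclusions}
The rate \eqref{eq:AS} and its higher-order analogues are exactly what a set of eigenvalues can guarantee about averaging on undirected networks. A scheme that does better has to exploit further properties of the network, such as its size or its topology. Proposition \ref{prop:drg} gives a class of graphs where this brings no gain. Theorem \ref{th:gap} gives graphs where time-varying matrices reach exact consensus sooner than any filter, however the symmetric weights are chosen.

\appendix
\section*{Appendix}

\begin{proposition}\label{prop:dense}
For every $\Lambda=\{\lambda_1<\dots<\lambda_n\}\subset(0,\infty)$, the admissible vectors $\nu$ are dense in $(0,\infty)^n$.
\end{proposition}
\begin{proof}
For $j<n$, the form $\sum_i\nu_ip(\lambda_i)^2$ is positive definite on polynomials of degree at most $j$. Its minimizer $p_j\in\Pol_j$ is therefore unique and is a rational function of $\nu$. Stationarity gives $\partial R_j/\partial\nu_i=p_j(\lambda_i)^2$.

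Take $\nu_i=t^i$ and let $t\to0$. Comparison with $\pi_j(\lambda)=\prod_{i\le j}(1-\lambda/\lambda_i)$ shows that $R_j=O(t^{j+1})$. Hence $p_j(\lambda_i)\to0$ for $i\le j$, and $p_j\to\pi_j$ by interpolation. The Jacobian matrix of $\nu\mapsto(R_0,\dots,R_{n-1})$ thus tends to a triangular matrix with nonzero diagonal entries $\pi_j(\lambda_{j+1})^2$. Its determinant is a rational function that is not identically zero. So the map is a local diffeomorphism on a dense open set, in which the preimages of rational points are dense.
\end{proof}

\begin{proposition}\label{prop:stars}
Let $S$ be a set of $s$ real numbers. There are at most $(3e)^s$ integers $\ell\ge1$ for which some matrix
\[
\begin{pmatrix}d&-w^T\\-w&\diag(w)\end{pmatrix},\qquad d\in\real,\quad w\in(\real\setminus\{0\})^\ell,
\]
has all its eigenvalues in $S$.
\end{proposition}
\begin{proof}
Let $a_1,\dots,a_t$ be the distinct entries of $w$, with multiplicities $n_1,\dots,n_t$. The characteristic polynomial is $Q(z)\prod_i(z-a_i)^{n_i-1}$, where
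\[
Q(z)=\Big(z-d-\sum_i\frac{n_ia_i^2}{z-a_i}\Big)\prod_i(z-a_i)\,.
\]
The first factor increases from $-\infty$ to $+\infty$ on each of the $t+1$ intervals cut out by the $a_i$. So the monic polynomial $Q$ has $t+1$ distinct roots, all in $S$ and different from the $a_i$. The set $D=\{a_i:n_i\ge2\}$ is also contained in $S$. This leaves at most $3^s$ possibilities for the pair $(Q,D)$. Since
\begin{equation}\label{eq:res}
Q(a_i)=-n_ia_i^2\prod_{j\ne i}(a_i-a_j)\,,
\end{equation}
$Q$ and the set of all $a_i$ determine $\ell=\sum_in_i$.

Fix $(Q,D)$ and put $r=t-|D|$. It suffices to show that the set $\{y_1,\dots,y_r\}$ of entries of multiplicity one has at most $e^s$ possibilities. We may assume $r\ge1$. By \eqref{eq:res},
\[
Q(y_i)+y_i^2\prod_{a\in D}(y_i-a)\prod_{j\ne i}(y_i-y_j)=0,\qquad i=1,\dots,r.
\]
These equations have degree $t+1$, with leading forms $y_i^{t+1}+y_i^{|D|+2}\prod_{j\ne i}(y_i-y_j)$. Suppose the leading forms had a common nonzero complex root, with support $I$ of size $m$. Then $y_i^{m-1}=-\prod_{j\in I\setminus\{i\}}(y_i-y_j)$ for $i\in I$. These $y_i$ would be distinct, and Lagrange interpolation of $z^{m-1}$ would give
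\[
1=\sum_{i\in I}\frac{y_i^{m-1}}{\prod_{j\in I\setminus\{i\}}(y_i-y_j)}=-m\,,
\]
which is absurd. The system thus has no solution at infinity. By B\'ezout's theorem it has at most $(t+1)^r$ complex solutions. Each set $\{y_1,\dots,y_r\}$ accounts for $r!$ of them, so there are at most $(t+1)^r/r!\le e^{t+1}\le e^s$ sets.
\end{proof}

\begin{thebibliography}{99}
\bibitem{apers} S.~Apers and A.~Sarlette. Accelerating consensus by spectral clustering and polynomial filters. arXiv:1503.01269, 2015.
\bibitem{bss} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{bcn} A.~Brouwer, A.~Cohen and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.
\bibitem{chung} F.~Chung, V.~Faber and T.~Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.} 7, 1994.
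\bibitem{deboor} C.~de Boor and G.~Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.} 21, 1978.
\bibitem{dvinskikh} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin and A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem{fiol} M.~Fiol, E.~Garriga and J.~Yebra. On a class of polynomials and its relation with the spectra and diameters of graphs. \emph{J. Combin. Theory Ser. B} 67, 1996.
\bibitem{gattami} A.~Gattami, B.~Bernhardsson and A.~Rantzer. Robust team decision theory. \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor and F.~Pedregosa. Super-acceleration with cyclical step-sizes. \emph{AISTATS}, 2022.
\bibitem{greenbaum} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33, 1979.
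\bibitem{trefethen} A.~Greenbaum and L.~N.~Trefethen. GMRES/CR and Arnoldi/Lanczos as matrix approximation problems. \emph{SIAM J. Sci. Comput.} 15, 1994.
\bibitem{hendrickx} J.~Hendrickx, R.~Jungers, A.~Olshevsky and G.~Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. \emph{Automatica} 50, 2014.
\bibitem{koki} E.~Kokiopoulou and P.~Frossard. Polynomial filtering for fast convergence in distributed consensus. \emph{IEEE Trans. Signal Process.} 57, 2009.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, A.~Gasnikov and P.~Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. \emph{NeurIPS}, 2021.
\bibitem{montanaro} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. \emph{STOC}, 2024.
\bibitem{montijano} E.~Montijano, J.~I.~Montijano and C.~Sag\"u\'es. Chebyshev polynomials in distributed consensus applications. \emph{IEEE Trans. Signal Process.} 61, 2013.
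\bibitem{muthu} S.~Muthukrishnan, B.~Ghosh and M.~Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. \emph{Theory Comput. Syst.} 31, 1998.
\bibitem{nemirovsky} A.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vandam} E.~van Dam. Bounds on special subsets in graphs, eigenvalues and association schemes. \emph{J. Algebraic Combin.} 7, 1998.
\bibitem{vandamhaemers} E.~van Dam and W.~Haemers. Eigenvalues and the diameter of graphs. \emph{Linear Multilinear Algebra} 39, 1995.
\bibitem{xiao} L.~Xiao and S.~Boyd. Fast linear iterations for distributed averaging. \emph{Systems Control Lett.} 53, 2004.
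\bibitem{yarmoshik} D.~Yarmoshik and M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\end{thebibliography}

\end{document}
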